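Claude

*Autonomous unpublished manuscript*

УДК 519.21

# A SHORT CONVERGENCE PROOF FOR STOCHASTIC APPROXIMATION WITH IMPULSIVE MARKOV PERTURBATIONS

We give a short proof of the Chabanyuk–Semenyuk theorem on almost sure convergence of a scalar stochastic approximation procedure with impulsive Markov perturbations. It uses one correction of the Lyapunov function and no asymptotic expansions. If the first two derivatives of the regression function are bounded, the proof covers every Robbins–Monro control function, and nine of the eleven original conditions are not needed. If they are only locally bounded, it covers nonincreasing control functions under the original conditions. An example shows that in this second case the statement fails for general control functions.

**Key words:** *stochastic approximation procedure, Markov process, impulsive perturbation, Lyapunov function.*

**Introduction.** A stochastic approximation procedure (SAP) locates the root of a regression function from noisy observations [2; 3]. Chabanyuk and Semenyuk [1] studied the continuous SAP

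$$du^\varepsilon(t)=a(t)\left[C\left(u^\varepsilon(t),x(t/\varepsilon^4)\right)dt+\varepsilon\,d\eta^\varepsilon(t)\right],\qquad u^\varepsilon(t)\in\mathbb R, \tag{1}$$

with Markov switching $x(t)$ and impulsive noise $\eta^\varepsilon(t)$. They expand the generator in powers of $\varepsilon$, solve a singular perturbation problem, estimate six groups of remainders, and then apply a convergence theorem from [4]. Here these steps are replaced by one exact identity and a supermartingale argument.

Correcting a Lyapunov function is a classical device [5; 6]. The idea of using the expected future noise as the correction comes from Kushner's method [7], and Lemma 2 is a continuous-time form of the Robbins–Siegmund argument [8]. For recent discrete-time results with Lipschitz regression functions and power step sizes, see [9].

As in [1], $x(t)$ is a uniformly ergodic jump process on a standard space $X$. Its generator

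$$Q\varphi(x)=q(x)\int_X P(x,dy)[\varphi(y)-\varphi(x)],\qquad \bar q=\sup q<\infty,$$

acts on the space $B(X)$ of bounded measurable functions. Let $\pi$ be the stationary distribution and $\Pi\varphi=\int\varphi\,d\pi$. The potential $R_0=\Pi-(\Pi+Q)^{-1}$ is bounded on $B(X)$, and $QR_0=R_0Q=\Pi-I$. For some $K,\lambda>0$,

$$\|e^{tQ}-\Pi\|\le Ke^{-\lambda t}. \tag{2}$$

Indeed, $Q$ is invertible on $\ker\Pi$ and $\|Q+\bar qI\|\le\bar q$, so its spectrum on $\ker\Pi$ lies in the open left half-plane.

**Impulsive Perturbation Process.** While the switching process is in state $x$, the process $\eta^\varepsilon$ has independent increments and generator

$$\varepsilon^{-4}\int_{\mathbb R}[\varphi(u+\varepsilon^2v)-\varphi(u)]\,\Gamma(dv;x)=\left[\varepsilon^{-2}\Gamma_1(x)+\Gamma_2(x)+\varepsilon^2\gamma^\varepsilon(x)\right]\varphi(u). \tag{3}$$

Here $\Gamma_1\varphi=b_1\varphi'$, $\Gamma_2\varphi=\frac12b_2\varphi''$ and $b_j(x)=\int v^j\,\Gamma(dv;x)$. Equality (3) serves as the definition of $\gamma^\varepsilon$. The function $b_1\in B(X)$ satisfies the balance condition $\Pi b_1=0$.

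**Stochastic Approximation Procedure behaviour.** Throughout, $C$ is measurable and twice continuously differentiable in $u$, and $C,C_u,C_{uu}$ are bounded on every set $[-r,r]\times X$. Put

$$\widehat C=\Pi C,\qquad \mathbf C\varphi=C\varphi',\qquad \widetilde{\mathbf C}\varphi=(C-\widehat C)\varphi'.$$

A Lyapunov function is a function that vanishes at $0$, is positive elsewhere, and tends to infinity as $|u|\to\infty$.

**Theorem.** *Let a Lyapunov function $V\in C^3(\mathbb R)$ satisfy the conditions of [1]:*

- *C1: $\widehat CV'\le-cV$ with $c>0$;*
- *C2, C3: $|\Gamma_2V|\le c'(1+V)$ and $|\gamma^\varepsilon V|\le c'(1+V)$;*
- *C4–C7: $|SR_0TV|\le c'(1+V)$ for $S\in\{\Gamma_1,\mathbf C\}$ and $T\in\{\Gamma_1,\widetilde{\mathbf C}\}$;*
- *C8–C11: the same bound for $S\in\{\Gamma_2,\gamma^\varepsilon\}$.*

*Here $c'$ is independent of $u$, $x$ and small $\varepsilon$. Let the control function $a(t)>0$ satisfy $\int_0^\infty a\,dt=\infty$ and $\int_0^\infty a^2dt<\infty$. Assume one of the following:*

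*(A) $C_u$ and $C_{uu}$ are bounded on $\mathbb R\times X$;*

*(B) $a$ is nonincreasing on $[0,\infty)$.*

*Then there is $\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and all initial values,*

$$P\Big\{\lim_{t\to\infty}u^\varepsilon(t)=0\Big\}=1 .$$

*In case (A) this holds for every $\varepsilon>0$, and C3–C11 can be omitted.*

The alternative (A)/(B) is not stated in [1]. That paper requires $C$ to be three times differentiable and uniformly bounded in $x$, without saying whether the derivatives are bounded uniformly in $u$. If they are, case (A) contains the theorem of [1] in full. If they are not, that theorem is false as written, as the example after the proof shows, and case (B) repairs it. A restriction on $a$ is needed there because the corrected Lyapunov function depends on time, and [1] omits its time derivative.

Below, $u_t=u^\varepsilon(t)$, $x_t=x(t/\varepsilon^4)$ and $f=C+b_1/\varepsilon$, so that $\Pi f=\widehat C$. Constants $K$ are independent of $t,u,x$. By C1, $\widehat CV'<0$ for $u\ne0$. Hence $V'$ has no zeros there, and

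$$uV'(u)>0,\qquad u\widehat C(u)<0\qquad(u\ne0).$$

Also $b_2$ is bounded, by C2 at a point where $V''\neq0$. Since $C$ is locally Lipschitz, (1) has a unique solution up to a possible explosion.

**Lemma 1.** *Let $\Phi=1+U(u)+g(t,u,x)$. The generator $\mathrm L_t$ of $(u_t,x_t)$ satisfies*

$$\mathrm L_t\Phi=a\widehat CU'+\left[\varepsilon^{-4}Qg+a(f-\widehat C)U'\right]+afg_u+J_t\Phi, \tag{4}$$

*where*

$$J_t\varphi(u)=\varepsilon^{-4}\int\left[\varphi(u+\varepsilon^3av)-\varphi(u)-\varepsilon^3av\,\varphi'(u)\right]\Gamma(dv;x).$$

**Proof.** By (1) and (3), $u_t$ has drift $aC$ and makes jumps $\varepsilon^3av$ with intensity $\varepsilon^{-4}\Gamma(dv;x_t)$. The jumps contribute the mean velocity $ab_1/\varepsilon$. Thus $\mathrm L_t=\varepsilon^{-4}Q+af\partial_u+J_t$, and $QU=0$ gives (4). ∎

**Lemma 2.** *Let $U\in C^2$ be a Lyapunov function with $\widehat CU'<0$ for $u\ne0$. Let $g\to0$ as $t\to\infty$, uniformly on every set $[-r,r]\times X$. Suppose that for $t\ge t_0$ we have $g\ge-\frac12(1+U)$, and that up to explosion $\Phi_t=\Phi(t,u_t,x_t)$ satisfies*

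$$d\Phi_t\le a\,\widehat CU'(u_t)\,dt+(1+U(u_{t-}))\,d\beta(t)+dM_t. \tag{5}$$

*Here $M$ is a local martingale and $\beta$ is deterministic, bounded and nondecreasing. Then a solution started at time $t_0$ from any point does not explode and tends to $0$ almost surely.*

**Proof.** Since $1+U\le2\Phi$, the process

$$Y_t=e^{-2\beta(t)}\Phi_t+\int_{t_0}^te^{-2\beta(s)}a(s)\,|\widehat CU'|(u_s)\,ds,$$

stopped when $u_t$ leaves $[-r,r]$, is a nonnegative supermartingale. By the maximal inequality, the probability of ever leaving is at most $KY_{t_0}/\inf_{|u|\ge r}(1+U)$, which tends to $0$ as $r\to\infty$. So almost surely $u_t$ is bounded and $Y_t$ has a finite limit.

The integral in $Y_t$ is monotone and bounded, so it converges. Hence $\Phi_t$ converges, and so does $U(u_t)$. If the last limit were positive, $|\widehat CU'|(u_t)$ would eventually be bounded away from zero. The integral would then diverge, because $\int a\,dt=\infty$. Therefore $u_t\to0$. ∎

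The next lemma is used only in case (B). Put

$$G=R_0(fV')=R_0(\widetilde{\mathbf C}+\varepsilon^{-1}\Gamma_1)V .$$

The identity $QR_0=\Pi-I$ and conditions C4–C7 give, for $\varepsilon\le1$,

$$fV'=\widehat CV'-QG,\qquad |fG_u|\le4c'\varepsilon^{-2}(1+V). \tag{6}$$

**Lemma 3.** *For $\varepsilon\le1$ we have $G\ge-K_0\varepsilon^{-2}(1+V)$, with $K_0$ independent of $\varepsilon$.*

**Proof.** The constants in this proof do not depend on $\varepsilon$. On $[-1,1]$ we have $|G|\le K/\varepsilon$. By symmetry it remains to consider $u\ge1$.

Let $m(u)=\inf_xG(u,x)$, so that $-QG\le\bar q\,(G-m)$. Suppose that

$$G(u,x)-m(u)\le cV(1)/(2\bar q). \tag{7}$$

Then C1 and the first relation in (6) give $fV'\le-cV/2$. The second relation now gives $|G_u|\le K\varepsilon^{-2}V'$.

The functions $G(\cdot,x)$ are locally Lipschitz uniformly in $x$. So near any point, $m$ is the infimum over those $x$ that satisfy (7) throughout a neighbourhood. Thus $m+K\varepsilon^{-2}V$ is locally an infimum of nondecreasing functions. It is therefore nondecreasing on $[1,\infty)$, which proves the bound. ∎

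**Theorem proof.** In each case we choose $g$ to remove the bracket in (4), and obtain (5) from Itô's formula.

*Case (A).* Take $U=u^2$ and $g=2uh$, where

$$h(t,u,\cdot)=\int_t^\infty a(s)\,e^{(s-t)Q/\varepsilon^4}(f-\widehat C)(u,\cdot)\,ds .$$

Put $\bar a(t)=\int_t^\infty a(s)e^{-\lambda(s-t)/\varepsilon^4}ds$. By the Cauchy–Schwarz inequality, $\bar a$ is bounded and tends to $0$. By Young's convolution inequality, $\bar a\in L^2$. From (2) and (A),

$$|h|\le K\bar a\,(1+|u|),\qquad |h_u|+|h_{uu}|\le K\bar a .$$

The function $h$ is absolutely continuous in $t$, and $\partial_th+\varepsilon^{-4}Qh=-a(f-\widehat C)$. Hence $\partial_tg$ cancels the bracket in (4).

Next, $|afg_u|\le Ka\bar a(1+u^2)$. The first-order Taylor remainder of $g$ for an increment $w$ equals

$$2u\,[h(u+w)-h(u)-wh_u(u)]+2w\,[h(u+w)-h(u)],$$

which is at most $K(1+|u|)w^2$ in absolute value. Since $b_2$ is bounded, $|J_t\Phi|\le Ka^2(1+|u|)$. Altogether,

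$$(\partial_t+\mathrm L_t)\Phi\le2au\widehat C+K(a^2+\bar a^2)(1+u^2).$$

This gives (5) with $\beta(t)=K\int_0^t(a^2+\bar a^2)\,ds$. Finally, $|g|\le K\bar a(1+u^2)\le\frac12(1+u^2)$ from some time $t_0$ on. There is no explosion before $t_0$, because $C$ is Lipschitz. Lemma 2 applies.

*Case (B).* We may take $a$ right-continuous, and we note that $a\to0$. Take $U=V$ and $g=\varepsilon^4aG$, which is the sum of the two corrections of [1]. By Lemma 3, $g\ge-\frac12(1+V)$ as soon as $K_0\varepsilon^2a(0)\le\frac12$. By (6), the bracket in (4) vanishes and $|afg_u|\le Ka^2(1+V)$.

Formula (3), with $\delta=(\varepsilon^3a(t))^{1/2}$ in place of $\varepsilon$, shows that

$$J_t=\varepsilon^2a^2\left(\Gamma_2+\delta^2\gamma^\delta\right).$$

So C2, C3 and C8–C11 give $|J_t\Phi|\le Ka^2(1+V)$ for small $\varepsilon$. Since $\Phi\ge0$, the integrand in $J_t\Phi$ is at least $-Ka^2v^2$, locally in $u$. The jump integral therefore converges absolutely, as Itô's formula requires.

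The time dependence of $g$ contributes $\varepsilon^4G\,da$, which is at most $K(1+V)\,|da|$ by Lemma 3. Thus (5) holds with $\beta(t)=K\big(\int_0^ta^2ds+a(0)-a(t)\big)$, and Lemma 2 applies with $t_0=0$. ∎

**Divergence example.** This section is not used in the proof. It shows that the alternative (A)/(B) cannot be deleted.

**Proposition.** *There are data satisfying all the other hypotheses of the Theorem, with $\Gamma=0$ and with $C$ bounded and infinitely differentiable in $u$, such that for every $\varepsilon>0$ some initial condition gives $P\{u^\varepsilon(t)\to\infty\}>0$.*

**Proof.** *Step 1: thin walls.* On the circle $\mathbb T=\mathbb R/\mathbb Z$ let $\psi(y)=\max(1-4|y|,0)$ for $|y|\le\frac12$. We claim that on an arbitrarily short $u$-interval there are functions $H(u,y)$ and $k(u)$, smooth in $u$ and with values in $[0,1]$, with the following properties. The function $H$ passes from $\psi(y)$ to $\psi(y+\frac12)$. Near the ends, $H_u=k=0$. Throughout,

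$$\int_{\mathbb T}H\,dy=\tfrac14,\qquad |(H-k)H_u|\le1. \tag{8}$$

Divide the half-turn into $N^2$ shifts of size $\Delta=1/(2N^2)$. One shift adds $d=\psi(\theta+\Delta/2)-\psi(\theta-\Delta/2)$ to $H$, where $\theta=y+\mathrm{const}$ and $|d|\le2N^{-2}$.

Split $d$ into the pieces $\rho_l(\psi(\theta))\,d$, $l=0,\dots,N$. Here the weights $\rho_l(p)$ sum to one and are proportional to $(|p-l/N|+1/N)^{-1}$. For large $N$ the normalizing sum is at least $\frac12N\log N$, so

$$\rho_l(p)\,|p-l/N|\le\frac{2}{N\log N}.$$

Every piece is odd in $\theta$, so it has mean zero.

Add the pieces smoothly, one at a time, holding $k=l/N$ during piece $l$. Since $|H-\psi(\theta)|\le N^{-2}$ during the shift, we have $|H-k|\,|\rho_ld|=O(N^{-3}/\log N)$. A $u$-interval of this order of length therefore suffices for (8). Between pieces, change $k$ on arbitrarily short intervals where $H_u=0$. The total length is $O(1/\log N)$, which proves the claim.

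Place such transitions on the *walls* $[15j^{1/3},\,15j^{1/3}+1/j]$, $j\ge1$. Off the walls put $k=0$ and keep $H$ independent of $u$, starting with $H=\psi(y)$. For each $y$, $H$ vanishes in at least one of any two consecutive gaps between walls.

*Step 2: the data.* Let $X=\{+,-\}\cup(\mathbb T\times\{0,1\})$. From $(y,0)$ the process jumps to $(y,1)$ at a large rate $\mu$, fixed below. From any other state it jumps at rate $1$, with equal probabilities, to $+$, to $-$, or to a uniform point of $\mathbb T\times\{0\}$.

The two-step kernel satisfies Doeblin's condition, so the process is uniformly ergodic. With $Z=3+1/\mu$, the law $\pi$ gives mass $1/Z$ to each of $+$, $-$ and $\mathbb T\times\{1\}$, and mass $1/(\mu Z)$ to $\mathbb T\times\{0\}$. It is uniform on both circles.

Put $c=1/(\mu+1)$ and $s(u)=c\tanh u$. Let $W$ equal $\pm3$ at $\pm$, $0$ at $(y,0)$, and $s+H$ at $(y,1)$. Define $C=-QW-s-k$, that is,

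$$C(u,\pm)=\pm3-s-k,\quad C(u,(y,1))=H-k,\quad C(u,(y,0))=-\mu H-(\mu+1)s-k .$$

Then $\widehat C=-s-k$ and $R_0C=W-\Pi W$. By (8), $C\,\partial_u(W-\Pi W)$ is bounded. Hence $V=\cosh u-1$ satisfies C1 and C7. The remaining conditions are trivial because $\Gamma=0$.

Let $a(t)=n^{-1/2}$ on the *pulses* $[n^2,n^2+n^{-1/6}]$, $n\ge1$, and $a(t)=e^{-t}$ elsewhere. Over pulse $n$ the integral of $a$ is $\alpha_n=n^{-2/3}$, and that of $a^2$ is $n^{-7/6}$. So both conditions on $a$ hold.

*Step 3: the drift is positive.* Fix $\varepsilon$. Let $z_n$ be the position and $\mathcal F_n$ the history at the end of pulse $n$. Suppose that $n$ is large and

$$n^{1/3}/100\le z_n\le10\,n^{1/3}. \tag{9}$$

The nearby walls have width $o(\alpha_n)$. The nearby gaps have length $(1125+o(1))z_n^{-2}$, which lies in $[11\alpha_n,\Lambda\alpha_n]$ with $\Lambda=2\cdot10^7$.

Before the next pulse, $u_t$ moves by $o(\alpha_n)$. Given $\mathcal F_n$, up to an error $o(1)$ in total variation, the state $x_t$ is constant during that pulse and has law $\pi$. Call $z_n$ *clear* if $[z_n-\alpha_n,z_n+2\alpha_n]$ meets no wall. Up to $o(\alpha_n)$, the increment $z_{n+1}-z_n$ is as follows.

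- In state $\pm$ it is $(\pm3-c)\alpha_n$.
- In state $(y,1)$ it is nonnegative, since $C\ge0$ off the walls. If $z_n$ is clear, its mean over $y$ is $\alpha_n/4$.
- In state $(y,0)$ it is at least $-3\Lambda\alpha_n$. Indeed, the speed is at most $1$ in a gap where $H=0$, so such a gap cannot be crossed.

Since $C$ is bounded, it follows that

$$E[z_{n+1}-z_n\mid\mathcal F_n]\ge\frac{\alpha_n}{Z}\left(\tfrac14\mathbf 1_{\{z_n\text{ clear}\}}-2c-\frac{3\Lambda}{\mu}-o(1)\right).$$

The points that are not clear form intervals of length $(3+o(1))\alpha_n$, at distance at least $(8-o(1))\alpha_n$ from each other. So one of the two points $z_n+(\pm3-c)\alpha_n$ is clear with a margin of $\alpha_n/2$. Hence $z_{n+1}$ is clear with conditional probability at least $1/Z-o(1)$. Since $1/(4Z^2)\to1/36$ as $\mu\to\infty$, we can fix $\mu$, independently of $\varepsilon$, so that under (9) and for large $n$

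$$E[z_{n+2}-z_n\mid\mathcal F_n]\ge\alpha_n/40. \tag{10}$$

*Step 4: escape.* Start from $u=0$ in state $+$. The upper bound in (9) holds for all large $n$, because $C\le3+c$. Fix a large $n_0$. With positive probability the state remains $+$ until the end of pulse $n_0$, and then $z_{n_0}\ge n_0^{1/3}$.

Take the Doob decomposition of $z_{n_0},z_{n_0+2},\dots$, stopped when (9) first fails. By (10), its predictable part is at least $\frac3{80}(n^{1/3}-n_0^{1/3})$ up to that time. Its martingale part has variance $O(\sum_{n\ge n_0}\alpha_n^2)$. For large $n_0$, Kolmogorov's inequality keeps this part in $[-1,1]$ with conditional probability at least $\frac12$. On that event

$$z_n\ge n_0^{1/3}+\tfrac3{80}\left(n^{1/3}-n_0^{1/3}\right)-1>n^{1/3}/100 .$$

So (9) never fails along this sequence, and $u_t\to\infty$. ∎

**Conclusions.** Convergence of the SAP (1) follows from identity (4) and one supermartingale. When $C_u$ and $C_{uu}$ are bounded, conditions C1 and C2 suffice for every $\varepsilon>0$ and every Robbins–Monro control function. With only local bounds, C1–C11 suffice for small $\varepsilon$ and nonincreasing control functions, but not for arbitrary ones.

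**References:**

1. Chabanyuk Ya. M. Stochastic approximation procedure with impulsive Markov perturbations / Ya. M. Chabanyuk, S. A. Semenyuk. — 2011.
2. Robbins H. A stochastic approximation method / H. Robbins, S. Monro // Ann. Math. Statist. — 1951. — Vol. 22. — P. 400—407.
3. Nevelson M. B. Stochastic Approximation and Recursive Estimation / M. B. Nevelson, R. Z. Khasminskii. — Moscow : Nauka, 1972.
4. Chabanyuk Ya. M. Continuous stochastic approximation procedure with singular perturbation under the balance conditions / Ya. M. Chabanyuk // Cybernetics and Systems Analysis. — 2006. — № 3.
5. Blankenship G. Stability and control of stochastic systems with wide-band noise disturbances. I / G. Blankenship, G. C. Papanicolaou // SIAM J. Appl. Math. — 1978. — Vol. 34. — P. 437—476.
6. Korolyuk V. S. Stochastic Systems in Merging Phase Space / V. S. Korolyuk, N. Limnios. — Singapore : World Scientific, 2005.
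7. Kushner H. J. Stochastic Approximation and Recursive Algorithms and Applications / H. J. Kushner, G. G. Yin. — 2nd ed. — New York : Springer, 2003.
8. Robbins H. A convergence theorem for non negative almost supermartingales and some applications / H. Robbins, D. Siegmund // Optimizing Methods in Statistics. — New York : Academic Press, 1971. — P. 233—257.
9. Lauand C. K. Revisiting step-size assumptions in stochastic approximation / C. K. Lauand, S. Meyn // arXiv:2405.17834. — 2024.

Наведено коротке доведення теореми Чабанюка і Семенюка про збіжність скалярної процедури стохастичної апроксимації з імпульсними марковськими збуреннями. Воно охоплює випадок обмежених перших двох похідних функції регресії та випадок незростаючої керуючої функції. Приклад показує, що без обох цих припущень збіжності може не бути.

**Ключові слова:** *процедура стохастичної апроксимації, марковський процес, імпульсне збурення, функція Ляпунова.*
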